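# Sample Complexity of Topology Learning in Radial Dynamical Systems with Latent Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article determines how many samples are needed to count and place the latent nodes of a radial network of linear dynamical systems. The network has first order or swing dynamics, symmetric couplings, bounded coefficients and bounded degree, and every node is driven by unknown colored noise. Nodes near the leaves are observed, and all others may be latent. We prove that the minimax number of samples for exact topology recovery on $n$ nodes is $\exp(\Theta(\sqrt{n\log n}))$. In contrast, estimating the time constant of one latent node can require $\exp(\Omega(n))$ samples, even when the topology is known. The upper bound is attained by an explicit algorithm that obtains hop counts from low frequency measurements. The lower bound constructs two paths of different lengths with nearly identical observed spectra.

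## I. INTRODUCTION

Power distribution feeders and thermal networks are often radial and only partly instrumented. Passive topology learning seeks to reconstruct such a network from the ambient fluctuations at its metered nodes.

When all nodes are observed, the topology can be read from the inverse power spectral density [1], [2]. Under conditioning and signal strength assumptions, a record whose length is logarithmic in the network size suffices [3]. Talukdar, Deka, Chertkov and Salapaka [4] admit latent nodes that are at least three hops from each leaf and four hops from one another. A three hop separation is treated in [5], and [6] handles more general graphs by matrix decomposition. The recovery guarantees of [4], [5] concern exact spectra.

An unusual feature of [4] is that it finds latent nodes of *degree two*, which the usual latent tree methods exclude [7], [8]. This suggests a question. *If many latent nodes occur in a row, how many samples does it take to count them?*

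At any fixed frequency, a signal decays exponentially along a chain, and chains are known to make parameter identification exponentially hard [9]. One might therefore expect exponential growth in the number of nodes $n$. We show that the answer is

$$\exp\big(\Theta(\sqrt{n\log n})\big).$$

We retain the assumption of [4] on leaves and discard its separation assumption. No exceptional parameter values are excluded. We do require symmetric couplings and uniform bounds, which [4] does not. We know of no earlier matching sample bounds for latent nodes in this model.

The exponent comes from a trade-off. Sensing across the network at frequency $\omega$ costs a factor $\exp(O(n\sqrt\omega))$. A hop count is a relative degree, which is a property of infinite frequency. It is also an integer, so extrapolating it from frequency $\omega$ costs only $\exp(O(\log n/\sqrt\omega))$. The costs balance at $\omega=(\log n)/n$, and we prove that no method does better.

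Several tools come from elsewhere. Lemma 4.1 is a quantitative form of closed loop prediction error identification [10]. Related trade-offs between attenuation and analytic continuation occur in [11], [12]. The lower bound uses the soliton of the Kac–van Moerbeke lattice [13] and the nonlinear Fourier series of a layered medium [14], inverted by a contraction argument as in [15].

Section II gives the model and the main theorem. Section III detects the leaves, and Section IV recovers the topology. The lower bounds are proved in Section V, and Section VI concludes.

## II. PRELIMINARIES

Consider a tree $\mathcal T=(\mathcal V,\mathcal E)$ with at most $n$ nodes and the radial linear dynamical system (RLDS)

$$m_i\ddot x_i+d_i\dot x_i=\sum_{j:(i,j)\in\mathcal E}b_{ij}(x_j-x_i)+p_i(t).\tag{1}$$

The order $l\in\{1,2\}$ is known, and $l=1$ means that all $m_i$ vanish. The inputs $p_i$ are independent, zero mean, stationary Gaussian noises with unknown spectral densities $\phi_i$. They are generalized processes, so white noise is included. The observed and latent nodes are $\mathcal V_o$ and $\mathcal V_h$. Fix $\Lambda>1$ and $\Delta\ge2$.

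**Assumption 1:** All degrees are at most $\Delta$. The weights $b_{ij}=b_{ji}$, the coefficients $d_i$, the values $\phi_i(\omega)$ and, if $l=2$, the coefficients $m_i$ lie in $[\Lambda^{-1},\Lambda]$.

**Assumption 2:** Every node within two hops of a leaf is observed.

Assumption 2 is Assumption 3 of [4]. The learner is not told which observed nodes are leaves.

Throughout, $c,C>0$ depend only on $\Lambda,\Delta$ and may change from line to line. We take $n$ sufficiently large and write

$$\iota=\sqrt{-1},\qquad \delta=\sqrt{(\log n)/n},\qquad\text{so that } n\delta=\sqrt{n\log n}.$$

Let $K$ be the weighted Laplacian, $L(s)=\operatorname{diag}(m_is^2+d_is)+K$ and $G=L^{-1}$. Let $G_o$ consist of the observed rows of $G$, and let $P=\operatorname{diag}(\phi_i)$. The observed power spectral density (PSD) is

$$\Phi_{oo}(\omega)=G_o(\iota\omega)P(\omega)G_o(\iota\omega)^*,\qquad\omega\ne0.$$

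The states in (1) are defined up to a common additive constant. Accordingly, $N$ samples at deterministic times $t_1,\dots,t_N$ provide all differences $x_i(t_k)-x_j(t_{k'})$ with $i,j\in\mathcal V_o$, in steady state.

*Definition 1:* (Sample Complexity) $N^*(n)$ is the least $N$ for which some sampling times and some estimator return $\mathcal T$, up to the names of latent nodes, with probability at least $2/3$ for every RLDS satisfying Assumptions 1 and 2.

*Theorem 2.1:* For both $l=1$ and $l=2$,

$$\exp\big(c\sqrt{n\log n}\big)\le N^*(n)\le\exp\big(C\sqrt{n\log n}\big).$$

The two inequalities are Theorems 5.1 and 4.1. Both use the next lemma, in which a subscript $U$ denotes a principal submatrix.

*Lemma 2.1:* The following hold.

1) If $\operatorname{Re}s\ge0$ and $s\ne0$, then $\|L_U(s)^{-1}\|\le\Lambda/|s|$.
2) For a constant $R\ge2$, all zeros of $\det L_U$ lie in
$$\mathcal K=[-R,0]\cup\{\lambda:|\lambda|\le R,\ \operatorname{Re}\lambda\le-1/R\}.$$
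3) If $U\ne\mathcal V$, the eigenvalues of $K_U$ are at least $1/(\Lambda n^2)$. So are the nonzero eigenvalues of $K$.

*Proof:* 1) This follows from

$$\operatorname{Re}\big(v^*L_U(s)v/s\big)\ge\|v\|^2/\Lambda.\tag{2}$$

2) A unit null vector gives $m\lambda^2+d\lambda+k=0$, where $m,d$ are averages of the $m_i,d_i$ and $0\le k\le2\Delta\Lambda$. The roots are bounded, real roots are nonpositive, and nonreal roots have real part $-d/(2m)$.

3) If $v$ vanishes at some node, Cauchy–Schwarz along a path gives $|v_j|^2\le\Lambda n\,v^*Kv$. Sum over $j$. The last claim follows by interlacing. ∎

## III. LEAF DETECTION USING INVERSE PSD

The noise spectra are not assumed to be smooth. It suffices to estimate the PSD of the same network with locally averaged noise spectra.

*Lemma 3.1:* Let $\eta\le1/n$, and let $\Omega\subset[\eta,1/\eta]$ have at most $\eta^{-3}$ elements. From $\eta^{-C}$ equally spaced samples one can compute Hermitian matrices $\hat\Phi(\omega)$ such that, with probability at least $1-\eta$, for all $\omega\in\Omega$,

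$$\|\hat\Phi(\omega)-\Phi(\omega)\|\le\eta^{20},\qquad \Phi(\omega):=G_o(\iota\omega)P_\omega G_o(\iota\omega)^*.\tag{3}$$

Here $P_\omega$ is diagonal, with diagonal entries in $[\Lambda^{-1},\Lambda]$.

*Proof:* For an integer $J$, sample $[0,J^2]$ with spacing $1/J$. For $1\le k\le J$, put

$$f_k(t)=J^{-1/2}e^{-\iota\omega\lfloor Jt\rfloor/J}\,\mathbf 1_{[(k-1)J,kJ)}(t),\qquad Z_k=\int f_k\,dx_o,$$

and let $\hat\Phi=(J\omega^2)^{-1}\sum_kZ_kZ_k^*$. Then

$$\mathbb EZ_kZ_k^*=\int\kappa(\nu)\nu^2\Phi_{oo}(\nu)\,d\nu,$$

where $\kappa(\nu)=|\int f_ke^{\iota\nu t}dt|^2/2\pi$ is a probability density independent of $k$. Removing the floor changes $f_k$ by at most $\omega/J$ in $L^2$ and turns $\kappa$ into a Fejér kernel. Thus $\kappa$ has mass $O(J^{-1/2}+\omega^2/J^2)$ outside $|\nu-\omega|\le J^{-1/2}$.

By Lemma 2.1, $\nu G(\iota\nu)$ is bounded by $\Lambda$ and has derivative $O(1/\eta)$ for $\nu\ge\eta/2$. With $P_\omega=\int\kappa P$, the bias is therefore at most $\eta^{-C}J^{-1/2}$.

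The $f_k$ are orthonormal and $\|\nu^2\Phi_{oo}\|\le\Lambda^3$. Hence the covariance and pseudo-covariance of $(Z_1,\dots,Z_J)$ have norm at most $\Lambda^3$. By the Gaussian fourth moment formula, each entry of $\omega^2\hat\Phi$ has variance at most $2\Lambda^6/J$. Take $J$ to be a large power of $1/\eta$, and apply Chebyshev's inequality and a union bound. ∎

The next result identifies the leaves from the signs of the inverse PSD at zero frequency.

*Theorem 3.1:* Let $P=\operatorname{diag}(\phi_i)$ with $\phi_i\in[\Lambda^{-1},\Lambda]$, and let $Q$ be the Schur complement of $KP^{-1}K$ onto $\mathcal V_o$. Let $a\in\mathcal V_o$.

1) If $a$ is a leaf with neighbor $q$, then $Q_{qa}\le-\Lambda^{-3}$, and $Q_{ja}\ge0$ for $j\ne q$.
2) If $a$ is not a leaf, at least two entries $Q_{ja}$ are at most $-\Lambda^{-3}n^{-4}$.

*Proof:* 1) Column $a$ of $KP^{-1}K$ is supported within two hops of $a$. By Assumption 2, the Schur complement leaves it unchanged. Its $q$ entry is $-b_{aq}(K_{aa}/\phi_a+K_{qq}/\phi_q)$, and its other entries are nonnegative.

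2) Let $f$ minimize $f^TKP^{-1}Kf$, subject to $f_a=1$ and $f=0$ at the other observed nodes. Put $u=P^{-1}Kf$. Then $Ku$ vanishes on $\mathcal V_h$ and equals column $a$ of $Q$ on $\mathcal V_o$.

Root the tree at $a$. For a node $v$ with parent $w$, let $I_v,J_v$ be the sums of $Kf,Ku$ over the subtree at $v$. With $b=b_{vw}$,

$$(I_v,J_v)=b\,(f_v-f_w,\ u_v-u_w).\tag{4}$$

We claim that

$$\begin{pmatrix}I_v\\J_v\end{pmatrix}=-Y_v\begin{pmatrix}f_w\\u_w\end{pmatrix},\qquad Y_v=\begin{pmatrix}\alpha_v&-\beta_v\\\gamma_v&\alpha_v\end{pmatrix},\qquad\alpha_v>0,\quad\beta_v,\gamma_v\ge0.$$

Assume this for the children of $v$. Let $Y$ be the sum of their matrices, with $\phi_v$ subtracted from the upper right entry. Denote that entry by $-\beta<0$.

If $v$ is observed, then $f_v=0$, so $\beta u_v=I_v=-bf_w$. By (4), the claim holds with $(\alpha_v,\beta_v,\gamma_v)=(b,0,b^2/\beta)$.

If $v$ is latent, it has a child, and $(I_v,J_v)^T=-Y(f_v,u_v)^T$. By (4), $Y_v=(Y^{-1}+b^{-1}I)^{-1}$. Each inversion keeps the diagonal entries equal and positive and reverses the off-diagonal signs. This proves the claim.

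The entries of $Kf$ sum to zero. Thus $\phi_au_a+\sum_v(\beta_vu_a-\alpha_v)=0$, where $v$ runs over the children of $a$. Hence $u_a>0$.

Now suppose $Ku\ge-\varepsilon$ on a component of $\mathcal T-a$, with $\varepsilon\ge0$. On this component, (4) gives first $u\ge-\Lambda n^2\varepsilon$ and then $f\ge1-\Lambda^3n^4\varepsilon$. The component contains a leaf of $\mathcal T$, where $f=0$. So $\varepsilon\ge\Lambda^{-3}n^{-4}$. There are at least two components. ∎

---

**Algorithm 1** Leaf Detection

**Input:** $\hat\Phi(\eta)$. **Output:** The leaves and their neighbors.

1. For each $a\in\mathcal V_o$, find all $q$ with $\operatorname{Re}[\hat\Phi(\eta)^{-1}]_{qa}<-\frac12\Lambda^{-3}n^{-4}$.
2. If there is exactly one such $q$, declare $a$ a leaf with neighbor $q$.

---

*Remark 1:* Algorithm 1 is correct if (3) holds and $\eta\le n^{-13}$. Indeed, $\Phi(\eta)^{-1}$ is the Schur complement of $L(\iota\eta)^*P_\eta^{-1}L(\iota\eta)=KP_\eta^{-1}K+O(\eta)$. The latent block has eigenvalues at least $cn^{-4}$ by Lemma 2.1. Hence $\|\hat\Phi(\eta)^{-1}-Q\|\le Cn^8\eta$.

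## IV. EXACT TOPOLOGY RECOVERY

In this section $\eta=1/\lceil e^{C_1n\delta}\rceil$, where $C_1$ is a large constant chosen last. We assume (3) at all frequencies used. Fix a leaf $a$ with neighbor $q$, and write $b=b_{aq}$ and $S_a=L_{aa}$.

### A. Isolating the Input at a Leaf

For $\theta\in[\Lambda^{-2},\Lambda^2]^l$, let $h_\theta(s)=(1+\sum_{k=1}^l\theta_ks^k)^{-1}$. The true filter $h=b/S_a$ equals $h_{\theta^0}$ for some $\theta^0$, and $x_a-hx_q=p_a/S_a$. Define

$$\Phi_\theta(\omega)=(1,-h_\theta(\iota\omega))\,\Phi_{\{a,q\}}(\omega)\,(1,-h_\theta(\iota\omega))^*,$$

and define $\hat\Phi_\theta$ in the same way from $\hat\Phi$. Let $\Omega_0=\{\eta,2\eta,\dots,1/\eta\}$.

*Lemma 4.1:* Every minimizer $\hat\theta$ of $\eta\sum_{\omega\in\Omega_0}\log\hat\Phi_\theta(\omega)$ satisfies $\|\hat\theta-\theta^0\|\le\eta^{1/3}$.

*Proof:* Since $G_{qa}=hG_{qq}$, the coefficients of $p_a$ and $p_q$ in $x_a-h_\theta x_q$ are $U/S_a$ and $(h-h_\theta)G_{qq}$, where

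$$U=1+b(h-h_\theta)G_{qq}.$$

Consequently,

$$\Phi_\theta/\Phi_{\theta^0}\ge|U|^2+\Lambda^{-2}|S_a(h-h_\theta)G_{qq}|^2.\tag{5}$$

Let $G^\theta$ belong to the network with $S_a$ replaced by $b/h_\theta$. Taking the Schur complement onto $q$ gives $1/G^\theta_{qq}=1/G_{qq}+b(h-h_\theta)$. Hence $1/U=1-b(h-h_\theta)G^\theta_{qq}$.

On the closed right half plane, $|h-h_\theta|\le C|s|/(1+|s|^2)$. Lemma 2.1, applied to both networks, gives

$$|U^{\pm1}(s)-1|\le C/(1+|s|^2).$$

Thus $\log U$ has an analytic branch there that is $O(s^{-2})$ at infinity. By Cauchy's theorem and conjugate symmetry, $\int_0^\infty\log|U(\iota\omega)|\,d\omega=0$. The integrand is $O((1+\omega^2)^{-1})$ and its derivative is $O(1/\omega)$. Its Riemann sum over $\Omega_0$ is therefore $O(\eta\log(1/\eta))$.

For $\omega\in[1,2]$, we have $|S_a|\ge c$ and $|h-h_\theta|\ge c\|\theta-\theta^0\|$. Also $|G_{qq}|\ge c$, by (2) applied to column $q$ of $G$. Hence (5) yields

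$$\eta\sum_{\Omega_0}\log(\Phi_\theta/\Phi_{\theta^0})\ge c\|\theta-\theta^0\|^2-C\eta\log(1/\eta).$$

Finally, $\Phi\succeq c\eta^4I$ on $\Omega_0$, so replacing $\Phi$ by $\hat\Phi$ changes the objective by $O(\eta^{15})$. ∎

The isolated input acts as a probing signal. For any $j\in\mathcal V_o$,

$$F(\iota\omega)=\frac{\Phi_{ja}-\overline{h(\iota\omega)}\,\Phi_{jq}}{\Phi_{\theta^0}},\qquad\text{where }F:=S_aG_{ja}.\tag{6}$$

The noise spectra cancel in this ratio.

*Lemma 4.2:* The function $F$ has at most $4n$ zeros and poles, all in $\mathcal K$, and relative degree $l\cdot\operatorname{dist}(a,j)$. For $0<\omega\le1/(2R)$,

$$|F(\iota\omega)|\ge c\exp(-Cn\sqrt\omega).$$

*Proof:* Let $U$ be the set of nodes off the path from $a$ to $j$. Cramer's rule on a tree gives

$$G_{ja}=\Big(\prod_{e\in\text{path}}b_e\Big)\frac{\det L_U}{\det L},$$

which proves the first statement.

By the all minors matrix tree theorem [16], $\det L_U(0)=\prod_{e\notin\text{path}}b_e$. By Lemma 2.1, $|\det L_U(\iota\omega)|\ge(1-R\omega)^{2n}\det L_U(0)$.

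The same theorem expands $\det L$ as a sum over spanning forests. Each forest contributes the product of its edge weights, times one factor $\sum_i(m_is^2+d_is)$ for each component, summed over that component. At most $\binom nk$ forests have $k$ components, and their component sizes have product at most $(n/k)^k$. Thus

$$\frac{|\det L(\iota\omega)|}{\prod_eb_e}\le\sum_{k\ge1}\Big(\frac{en}k\Big)^k\Big(\frac{2\Lambda^2\omega n}k\Big)^k\le\sum_{k\ge1}\frac{(Cn\sqrt\omega)^{2k}}{(2k)!}\le e^{Cn\sqrt\omega}.$$

Together with $|S_a(\iota\omega)|\ge c$, these bounds prove the claim. ∎

### B. Counting Hops from Low Frequencies

Let $M=\lceil C_0n\delta\rceil$, with $C_0$ a large constant. Put $s_{\pm k}=\pm\iota\delta^2(1+k/M)$ for $1\le k\le M$. Sums and products over $k$ below include all $2M$ points.

*Lemma 4.3:* There are explicit weights $\mu_k$, with $\sum_k|\mu_k|\le e^{Cn\delta}$, such that

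$$\Big|1-\sum_k\frac{\mu_k}{s_k-\lambda}\Big|\le\frac1{16n}\qquad\text{for all }\lambda\in\mathcal K.$$

*Proof:* Let $y(\lambda)=\sqrt{1+\rho/\lambda}$ with $\operatorname{Re}y\ge0$, where $\rho>0$ is a small constant. On $[-\rho,0)$, $y$ is imaginary. On $\mathcal K\setminus[-\rho,0]$, we have $|y|\le2$ and $\operatorname{Re}y\le1-c$. This is immediate for real $\lambda$. Otherwise it follows from $y=1+\rho/(2\lambda)+O(\rho^2R^2)$ and $\operatorname{Re}(1/\lambda)\le-R^{-3}$.

With $y_k=y(s_k)$, define

$$B(y)=\prod_k\frac{y_k+y}{y_k-y},\qquad r(\lambda)=\frac{B(y)+B(-y)}{B(1)+B(-1)}.$$

The numerator is even in $y$, so $r$ is rational in $\lambda$. Its poles are the simple poles $s_k$, and $r(\infty)=1$. Define the weights by $r(\lambda)=1-\sum_k\mu_k/(s_k-\lambda)$.

The $y_k$ occur in conjugate pairs, so $|B|=1$ for imaginary or infinite $y$. Both $|1/y_k|$ and $\operatorname{Re}(1/y_k)$ are of order $\delta$. For $|y|\le2$,

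$$\log B(y)=\zeta y+O(M\delta^3),\qquad\zeta=2\sum_k\frac1{y_k}\ge cC_0\log n.$$

Since $M\delta^3\to0$, we get $|r|\le Ce^{-c\zeta}\le1/(16n)$ on $\mathcal K$ when $C_0$ is large.

The polynomial $r(\lambda)\prod_k(\lambda-s_k)$ has degree $2M$ and modulus at most $(3\delta^2)^{2M}$ on $[-\delta^2,0]$. By Bernstein's bound on polynomial growth off an interval, its modulus at each $s_k$ is at most $C^M\delta^{4M}$. For $k>0$,

$$\prod_{j\ne k}|s_k-s_j|\ge(2\delta^2)^M(\delta^2/M)^{M-1}(k-1)!\,(M-k)!\ge c^M\delta^{4M-2}.$$

Negative $k$ are symmetric. Hence $|\mu_k|\le C^M$. ∎

---

**Algorithm 2** Topology Recovery by Hop Counting

**Input:** $\hat\Phi$ on $\Omega_0\cup\{|s_k|,\ |s_k|+\eta^{1/8}\}_k$. **Output:** $\mathcal T$.

1. Run Algorithm 1. For each leaf $a$, compute $\hat\theta$ as in Lemma 4.1.
2. For each leaf $a$ and each $j\in\mathcal V_o$, obtain $\hat F$ by substituting $\hat\Phi,\hat\theta$ in (6).
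3. For $k>0$, set
$$\psi_k=\frac{1-\hat F(s_k+\iota\eta^{1/8})/\hat F(s_k)}{\iota\eta^{1/8}},\qquad\psi_{-k}=\overline{\psi_k}.$$
4. Take $\operatorname{dist}(a,j)$ to be the integer nearest to $l^{-1}\operatorname{Re}\sum_k\mu_k\psi_k$.
5. Return the tree with these distances.

---

*Theorem 4.1:* Under Assumptions 1 and 2, Algorithm 2 recovers $\mathcal T$ from $\exp(C\sqrt{n\log n})$ samples with probability at least $1-\eta$.

*Proof:* Lemma 3.1 gives the sample count and the probability. By Lemma 4.2,

$$-\frac{F'(s)}{F(s)}=\sum_\lambda\frac{\pm1}{s-\lambda},$$

with at most $4n$ terms, whose signs sum to $l\cdot\operatorname{dist}(a,j)$. By Lemma 4.3, $-\sum_k\mu_kF'(s_k)/F(s_k)$ is within $1/4$ of this integer.

On $[\delta^2,3\delta^2]$ we have $cI\preceq\Phi\preceq Cn^2I$. Lemmas 4.1 and 4.2 therefore give, for large $C_1$,

$$|\hat F/F-1|\le e^{Cn\delta}\eta^{1/3}\le\eta^{1/4}.$$

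Each $s_k$ is at distance at least $1/n$ from $\mathcal K$. Expanding the product formula for $F$ gives $|\psi_k+F'(s_k)/F(s_k)|\le Cn^4\eta^{1/8}$. After multiplication by $\sum|\mu_k|$, this is below $1/8$ for large $C_1$. So all computed distances are correct.

The leaf distances determine the tree. Indeed, the paths from a leaf $a$ to leaves $a',a''$ share exactly $\frac12[\operatorname{dist}(a,a')+\operatorname{dist}(a,a'')-\operatorname{dist}(a',a'')]$ edges. Distinct nodes have different distances to some leaf, so every observed node is also located. ∎

## V. LOWER BOUNDS

### A. Reduction to Transfer Matrices

*Definition 2:* (Line) A line is an RLDS satisfying Assumption 1 on the path $-2,-1,\dots,k+3$, with latent nodes $1,\dots,k$. It has $\phi_i\equiv d_i$ and, if $l=2$, $m_i=d_i$. The $d_i$ and the edge weights equal one within $n/8$ hops of either end.

Lines satisfy Assumption 2. Write $b_i=b_{i,i+1}$. Put $\sigma=s$ if $l=1$, and $\sigma=s+s^2$ if $l=2$. Then $L=\sigma P+K$, and the unforced equation is

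$$b_i(v_{i+1}-v_i)-b_{i-1}(v_i-v_{i-1})=\sigma d_iv_i.\tag{7}$$

Let $T(\sigma)$ be the polynomial matrix that maps $(v_0,v_1)$ to $(v_k,v_{k+1})$ under (7). Primes on line quantities refer to a second line, whose length may differ.

*Lemma 5.1:* Fix $\gamma\in(0,1)$ and let $\delta\le\epsilon\le1$. Suppose two lines with at most $n$ nodes satisfy

$$\|T-T'\|\le e^{-\gamma n\epsilon}\qquad\text{on }|\sigma|=\gamma\epsilon^2.$$

Then any test that identifies each line with probability at least $2/3$ needs $e^{c_\gamma n\epsilon}$ samples, for some $c_\gamma>0$.

*Proof:* Call a quantity *negligible* if it is at most $e^{-c_\gamma n\epsilon}$ for some such constant. Polynomial factors in $n$ preserve negligibility. By the maximum principle, the hypothesis holds for $|\sigma|\le\gamma\epsilon^2$.

Let $\mathbb D=\{|\sigma|\le(2\Lambda^2n^2)^{-1}\}$, and let $\mathcal S$ be the union of $\mathbb D$ and the curve $\sigma(\iota\mathbb R)$. By Lemma 2.1, $\|L_{hh}^{-1}\|\le Cn^2$ on $\mathcal S$. The corner block of $L_{hh}^{-1}$ maps $(v_0,v_{k+1})$ to $(v_1,v_k)$, and equals

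$$\Gamma=\frac1{T_{22}}\begin{pmatrix}-T_{21}&1\\1&T_{12}\end{pmatrix}.$$

Thus $\|\Gamma-\Gamma'\|\le Cn^4\|T-T'\|$ on $\mathcal S$. This is negligible for $|\sigma|\le\gamma\epsilon^2$.

On the rest of $\mathcal S$, write $\sigma(\iota\omega)=2\cosh\mu-2$ with $\operatorname{Re}\mu>0$. Then

$$|\omega|=2\sinh(\operatorname{Re}\mu)\,|\sin(\operatorname{Im}\mu)|,\qquad|\sin(\operatorname{Im}\mu)|\le\min(1,|\sigma|^{1/2}),$$

so $\operatorname{Re}\mu\ge c_\gamma\epsilon$. With $r=\lfloor n/9\rfloor$, the unit coefficients near the left end give

$$v_1=\frac{\sinh((r-1)\mu)}{\sinh(r\mu)}v_0+\frac{\sinh\mu}{\sinh(r\mu)}v_r.$$

The first coefficient is common to both lines, the second is negligible, and $|v_r|\le Cn^2(|v_0|+|v_{k+1}|)$. The right end is similar. Hence $\Gamma-\Gamma'$ is negligible on all of $\mathcal S$. So is $E=Y-Y'$, where $Y=G_{oo}^{-1}=L_{oo}-L_{oh}L_{hh}^{-1}L_{ho}$.

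At $s=\iota\omega$ we have $L-L^*=2\iota\omega P$. Therefore

$$\Phi_{oo}=-\operatorname{Im}G_{oo}/\omega=G_{oo}WG_{oo}^*,\qquad W=\operatorname{Im}Y/\omega.$$

Also $W=(YG_o)P(YG_o)^*$ with $YG_o=[I,\,-L_{oh}L_{hh}^{-1}]$, so $cI\preceq W\preceq Cn^4I$. The difference $W-W'=\operatorname{Im}E/\omega$ is negligible. Near $\omega=0$, this follows from Cauchy's estimate on $\mathbb D$, since $E(0)$ is real.

Next, $X=EG'_{oo}$ is negligible on $\partial\mathbb D$ and on $\mathcal S\setminus\mathbb D$, where $\|G'\|\le Cn^2$. In $\mathbb D$, the only pole of $G'$ is a simple pole at zero, with residue proportional to $\mathbf 1\mathbf 1^T$. Since $Y(0)\mathbf 1=Y'(0)\mathbf 1=0$, the matrix $X$ is analytic in $\mathbb D$ and hence negligible there too. The identity

$$\Phi'_{oo}=G_{oo}(I+X)W'(I+X)^*G_{oo}^*$$

now gives, for a negligible $\varepsilon$ and all $\omega\ne0$,

$$(1-\varepsilon)\Phi_{oo}\preceq\Phi'_{oo}\preceq(1+\varepsilon)\Phi_{oo}.$$

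The covariance matrices of the data obey the same inequalities, whatever the sampling times. The data are Gaussian of dimension at most $6N$, so the Kullback–Leibler divergence is at most $6N\varepsilon^2$. Pinsker's inequality forces $N\ge c\varepsilon^{-2}$. ∎

We build lines from smaller pieces. Put

$$\sigma=z+z^{-1}-2,\qquad w=\frac{1-z}{1+z},\qquad\text{so that }\log z=-2\operatorname{artanh}w.$$

Where the coefficients equal one, the solutions of (7) are $v_i=fz^i+gz^{-i}$.

*Definition 3:* (Block) A block is a sequence $(d_i,b_i)_{i\in\mathbb Z}$ that equals $(1,1)$ outside a finite window. Its matrix $\mathsf M(z)$ maps the amplitudes $(f,g)$ left of the window to those right of it.

For a line made of blocks separated by unit coefficients,

$$T=V\,\Xi^{k_t}\mathsf M_t\cdots\Xi^{k_1}\mathsf M_1\Xi^{k_0}V^{-1},\qquad V=\begin{pmatrix}1&1\\z&z^{-1}\end{pmatrix},\quad\Xi=\begin{pmatrix}z&0\\0&z^{-1}\end{pmatrix}.\tag{8}$$

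Here the $k_j$ are the successive gaps between node $0$, the block origins and node $k$. An extra node contributes an extra factor $\Xi$. We cancel this factor in two stages.

### B. Hiding a Node to Polynomial Accuracy

Define $a_0>0$ by $1-9a_0^2=\Lambda^{-1}$. For $a\in[a_0/2,3a_0]$, put

$$t_j=\tanh(j\operatorname{artanh}a),\qquad\ell_j=\frac{1-a^2}{1-a^2t_j^2}\in[\Lambda^{-1},1].$$

The *soliton block* of strength $a$ and radius $r$ has $d_i=\ell_{2i}$ and $b_i=1/\ell_{2i+1}$ for $|i|\le r$.

*Lemma 5.2:* For $r\ge n^{2/3}$ and $1/n\le|z-1|\le c$, the soliton block has matrix

$$\operatorname{diag}(e^{\vartheta},e^{-\vartheta})+O(e^{-cr}),\qquad\vartheta=2\operatorname{artanh}(aw).$$

*Proof:* The addition formula for $\tanh$ gives

$$t_{j+1}+t_{j-1}=2\ell_jt_j,\qquad a(t_{j+1}-t_{j-1})=2(1-\ell_j).$$

Let $\xi=z^{-1/2}$ and $y_j=\xi^j(1-awt_j)$. These identities yield $y_{j+1}-y_{j-1}=(\xi-\xi^{-1})\ell_jy_j$. Since $(\xi-\xi^{-1})^2=\sigma$, eliminating odd indices shows that $z^{-i}(1-awt_{2i})$ solves (7) inside the window. Replacing $z$ by $1/z$ gives the solution $z^i(1+awt_{2i})$.

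At the window's ends, $t_j=\pm1+O(e^{-cr})$ and $\ell_j=1+O(e^{-cr})$. So $f$ is multiplied by $(1+aw)/(1-aw)=e^\vartheta$ and $g$ by its inverse, up to these errors. Conversion to amplitudes magnifies the errors by at most $n^Ce^{Cr|z-1|}$, which is absorbed. ∎

*Lemma 5.3:* There are equally long lists $(a_j)$ and $(a'_j)$ of at most $n^{1/4}$ strengths such that

$$\Psi:=\log z+2\sum_j\big[\operatorname{artanh}(a'_jw)-\operatorname{artanh}(a_jw)\big]$$

satisfies $|\Psi|\le n^{-c}$ for $|w|\le c$.

*Proof:* Take $t=\lfloor c_1\log n\rfloor$ equally spaced points $u_j$ in $[a_0,2a_0]$. Let $\lambda_j$ be the integrals over $[0,1]$ of their Lagrange basis polynomials. Then $\sum|\lambda_j|\le C_2^t$ for a constant $C_2\ge2$.

For $|w|\le1/(2C_2)$, the function $a\mapsto w/(1-a^2w^2)$ is within $|w|^t$ on $[0,1]$ of a polynomial of degree less than $t$. Its integral is $\operatorname{artanh}w$. Hence

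$$\Big|\operatorname{artanh}w-\sum_j\frac{\lambda_jw}{1-u_j^2w^2}\Big|\le2^{1-t}.$$

Let $\nu=\lfloor n^{1/5}\rfloor$. Put $\nu$ copies of each $u_j$ in the first list and $\nu$ copies of each $u_j+\lambda_j/\nu$ in the second. Choose $c_1$ so that $C_2^{2t}\le n^{1/10}$. All strengths are then admissible. Taylor's formula gives $|\Psi|\le C(2^{-t}+C_2^{2t}/\nu)\le n^{-c}$. ∎

### C. Removing the Residual

The residual $\Psi$ is real for real $z$ near $1$, and $\Psi(1/z)=-\Psi(z)$. We cancel it near $z=1$ by many weak reflections.

*Lemma 5.4:* There are two blocks with windows in $|i|\le n/9$ and coefficients in $[\Lambda^{-1},\Lambda]$ such that, for $0<|z-1|\le c\delta$,

$$\|\mathsf M'\operatorname{diag}(e^\Psi,e^{-\Psi})-\mathsf M\|\le e^{-cn\delta}.$$

Both matrices have norm at most $Ce^{Cn|z-1|}$ there.

*Proof:* Put $Z=z^2$ and regard $\Psi$ as a function of $Z$ near $1$. Let $\mathcal W$ be the Banach algebra of real Laurent series with norm $\|u\|=\sum_i|u_i|e^{\delta|i|}$. Write $\tilde u(Z)=u(1/Z)$.

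*Step 1: There is a power series $H\in\mathcal W$ with*

$$\|H\|\le n^{-c},\qquad|H-\Psi|\le e^{-cn\delta}\quad\text{on }|Z-1|\le\delta/4.\tag{9}$$

Let $\tau=c_2\log n$ and

$$\chi(Z)=(1-u)^2\exp\Big(-\frac\tau{1-u}\Big),\qquad u=e^{-\delta}Z.$$

For $|Z|<e^\delta$ we have $\operatorname{Re}(1-u)^{-1}\ge1/2$, so $\chi$ and its derivative are bounded by $C$. For $|Z-1|\le\delta/4$ we have $\operatorname{Re}(1-u)^{-1}\ge c/\delta$, so $|\chi|\le e^{-c\tau/\delta}=e^{-cc_2n\delta}$.

Choose a constant $\rho_0$ such that Lemma 5.3 applies on $|Z-1|\le4\rho_0$. For $\rho\in[\rho_0,3\rho_0]$, $|Z|<e^\delta$ and $|Z-1|\ne\rho$, set

$$H(Z)=\Psi(Z)\mathbf 1_{\{|Z-1|<\rho\}}-\frac{\chi(Z)}{2\pi\iota}\oint_{|t-1|=\rho}\frac{\Psi(t)\,dt}{\chi(t)(t-Z)}.$$

The function $\Psi/\chi$ is analytic between these circles. By the residue theorem, $H(Z)$ does not depend on $\rho$. Thus $H$ is analytic on $|Z|<e^\delta$, and it is real on the real axis.

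On the circles, $|1/\chi|\le Ce^{C\tau}$. For each $Z$, one of the circles is at distance at least $\rho_0$ from $Z$. Hence $H$ and its derivative are $O(n^{-c}e^{C\tau})$. Parseval's identity and Cauchy–Schwarz give the same bound for $\|H\|$. A small $c_2$ yields both parts of (9).

*Step 2: Blocks made of reflections.* Let $b_i=\exp(2\sum_{j\le i}\alpha_j)$ and $d_i=(b_{i-1}+b_i)/2$. For $j\in\{i,i+1\}$, write $v_j=b_i^{-1/2}(f_iz^j+g_iz^{-j})$. Agreement of the two expressions for $v_i$, together with (7), says that $b^{-1/2}(fz^i+gz^{-i})$ and $b^{1/2}(fz^i-gz^{-i})$ are unchanged across node $i$. Thus $(f_{i-1},g_{i-1})$ is mapped to $(f_i,g_i)$ by

$$\exp\left[\alpha_i\begin{pmatrix}0&Z^{-i}\\Z^i&0\end{pmatrix}\right].$$

Identify $\alpha$ with $\sum\alpha_iZ^i\in\mathcal W$. The product of these matrices, with larger indices on the left, converges in $\mathcal W$ and has the form

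$$\begin{pmatrix}\tilde A_\alpha&\tilde B_\alpha\\B_\alpha&A_\alpha\end{pmatrix},\qquad A_\alpha\tilde A_\alpha-B_\alpha\tilde B_\alpha=1.$$

Expand the product in powers of $\alpha$. The terms of degree $k$ have total norm at most $\|\alpha\|^k/k!$, and their derivative in $\alpha$ has norm at most $\|\alpha\|^{k-1}/(k-1)!$. Even degrees make up $A_\alpha$, which has only nonnegative powers of $Z$. Odd degrees make up $B_\alpha$, whose linear term is $\alpha$.

Hence, on $\|\alpha\|\le1/2$, we have $\|A_\alpha-1\|<1$, and $\alpha\mapsto B_\alpha-\alpha$ is Lipschitz with constant $\cosh(1/2)-1<1/2$. By the contraction principle, each $B\in\mathcal W$ with $\|B\|\le1/4$ equals $B_\alpha$ for some $\|\alpha\|\le2\|B\|$.

*Step 3: Choice of reflections.* Let $\alpha_*=\frac1{10}\min(1,\log\Lambda)$ and

$$B=e^{(\tilde H-H)/2}\big(e^{H+\tilde H}\cosh^2\alpha_*-1\big)^{1/2}.$$

By (9), the square root is defined in $\mathcal W$ by the binomial series about $\sinh^2\alpha_*$, and $\|B-\sinh\alpha_*\|\to0$. Step 2 gives $\alpha$ with $B_\alpha=B$ and $\|\alpha\|\le3\alpha_*$.

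The determinant identity gives $\log A_\alpha+\log\tilde A_\alpha=H+\tilde H+2\log\cosh\alpha_*$. Both $\log A_\alpha$ and $H$ are power series, so comparing coefficients gives $A_\alpha=e^H\cosh\alpha_*$. By (9) and $\tilde\Psi=-\Psi$, for $|Z-1|\le\delta/8$,

$$\begin{pmatrix}\tilde A_\alpha&\tilde B_\alpha\\B_\alpha&A_\alpha\end{pmatrix}\begin{pmatrix}e^\Psi&0\\0&e^{-\Psi}\end{pmatrix}=\begin{pmatrix}\cosh\alpha_*&\sinh\alpha_*\\\sinh\alpha_*&\cosh\alpha_*\end{pmatrix}+O(e^{-cn\delta}).\tag{10}$$

The matrix on the right is that of a single reflection $\alpha_*$ at the origin.

*Step 4: Truncation.* Set $\alpha_i=0$ for $|i|>r=\lfloor n/10\rfloor$. This changes $\alpha$ by at most $e^{-r\delta/2}$ in the norm with weight $e^{\delta|i|/2}$, so (10) persists. At $Z=1$, it gives $\sum\alpha_i=\alpha_*+O(e^{-cn\delta})$.

To obtain $\mathsf M'$, append the reflection $-\sum\alpha_i$ at node $r+1$. To obtain $\mathsf M$, use $\alpha_*$ at the origin and $-\alpha_*$ at node $r+1$. Both sequences return to unit coefficients, and all coefficients lie in $[e^{-6\alpha_*},e^{6\alpha_*}]\subset[\Lambda^{-1},\Lambda]$. The appended factors have norm at most $Ce^{Cn|z-1|}$ and differ by at most $Ce^{Cn|z-1|}e^{-cn\delta}$. Restricting $|z-1|$ to a small multiple of $\delta$ proves the lemma. ∎

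*Theorem 5.1:* There are lines with $n-1$ and $n$ nodes that cannot be distinguished with probability $2/3$ from fewer than $\exp(c\sqrt{n\log n})$ samples.

*Proof:* In the first line, place soliton blocks of strengths $a_j$ and radius $\lceil n^{2/3}\rceil$, followed by the block $\mathsf M$. In the second, use the same layout with strengths $a'_j$, then one extra unit node, and then $\mathsf M'$. The solitons occupy $o(n)$ nodes. We can therefore add identical unit stretches of length at least $n/8$ at the ends and reach the stated sizes.

Consider $|\sigma|=\gamma\delta^2$, where $|z-1|$ is of order $\sqrt\gamma\,\delta$. Replace each soliton matrix in (8) by its diagonal approximation. The factors to the right of $\mathsf M'$ then equal those to the right of $\mathsf M$, multiplied by $\operatorname{diag}(e^\Psi,e^{-\Psi})$.

Every partial product in (8) has norm at most $n^Ce^{C\sqrt\gamma\,n\delta}$. Lemmas 5.2 and 5.4 give

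$$\|T-T'\|\le n^Ce^{C\sqrt\gamma\,n\delta}\big(e^{-cn^{2/3}}+e^{-cn\delta}\big),$$

with $c,C$ independent of $\gamma$. For a small constant $\gamma$, this is at most $e^{-\gamma n\delta}$. Apply Lemma 5.1 with $\epsilon=\delta$. ∎

This completes the proof of Theorem 2.1. The same tools show that the coefficients are much harder to learn than the topology.

*Theorem 5.2:* Suppose the topology is known to be a path on $n$ nodes, with three observed nodes at each end. Estimating the time constant $d_i/b_{i,i+1}$ of a middle node to within $a_0^2/3$, with probability at least $2/3$ for all systems satisfying Assumption 1, requires $e^{cn}$ samples.

*Proof:* Take two lines on $n$ nodes, each containing one soliton block of strength $a_0$ and radius $\lfloor n/20\rfloor$. Center it at the middle node in one line, and $\lfloor n/10\rfloor$ nodes away in the other. The time constant is at most $1-a_0^2$ in the first line and equals $1$ in the second.

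Diagonal matrices commute with $\Xi$. So (8) and Lemma 5.2 give $\|T-T'\|\le n^Ce^{C\sqrt\gamma\,n-cn}$ on $|\sigma|=\gamma$. Choose $\gamma$ small and apply Lemma 5.1 with $\epsilon=1$. ∎

## VI. CONCLUSION

A radial network observed near its leaves can be recovered exactly, however many latent nodes lie together, and the minimax cost is $\exp(\Theta(\sqrt{n\log n}))$ samples. Paths already require this many. The whole tree is thus learned with far fewer samples than a rough estimate of one interior time constant can require.

These are worst case statements, and the constants in the exponents have not been optimized. The upper bound uses symmetric couplings, bounded degree and the absence of leakage to ground in (1). It remains open whether $n$ in the exponent can be replaced by the size of the largest connected set of latent nodes, at the price of a polynomial factor in $n$.
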